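# Conditioning and the Number of Validation Minima during Learning in Linear Networks

Claude

*Autonomous unpublished manuscript*

**The validation error of a linear network with $n$ inputs, trained by gradient descent on the quadratic error, is known to have at most $n$ local minima in time when the relevant covariance matrices share their eigenvectors. We drop this assumption and ask how far good conditioning of the training problem alone limits the number of minima. The learning rate is assumed small enough that no mode overshoots, and $\kappa$ is the ratio of the fastest to the slowest rate of convergence. We determine the worst case over data and initial weights up to absolute constant factors, counting minima of any depth. It is $n\min(n,\sqrt\kappa)$ for noiseless data, and $n\min(n,1/\sqrt{2-\kappa})$ for noisy data with $\kappa<2$. With noise, the value $\kappa=2$ therefore separates linear from quadratic growth. With shared eigenvectors, small initial weights, and a noisier validation sample, the same value is the exact threshold for uniqueness of the minimum.**

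## 1 Introduction

Early stopping is easiest to justify when the validation error falls once and then rises once. Even linear networks need not behave so simply. Baldi and Chauvin (1991) studied a single layer autoassociator with $n$ units and showed that its validation error can have several local minima, but never more than $n$ (see also Chauvin 1991). Their count requires the covariance matrices of the signal and of the noise, in both samples, to have a common basis of eigenvectors.

Repeated descents have since become known as epoch-wise double descent (Nakkiran *et al.* 2020). Heckel and Yilmaz (2020) traced them to features that are learned at different speeds, and removed them by adjusting the step sizes. Conditions for their occurrence in linear models are given by Stephenson and Lee (2021) and by Olmin and Lindsten (2024). In these analyses the error splits, exactly, approximately, or on average, into one term for each mode. Dodier (1996) takes a geometric view and describes a quadric on which all possible stopping points lie.

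If a disparity of speeds causes repeated descents, how many descents can a given disparity produce, whatever the validation sample? The learner knows the spectrum of the training covariance and can improve it by preconditioning, but has no control over the orientation of the validation sample. Once the modes interact, the error is a sum of about $n^2/2$ exponentials. Descartes' rule of signs then gives a quadratic bound, however well conditioned the problem is. The classical complex analytic estimates do no better, since they also grow with the number of terms (Voorhoeve 1976; see Novikov and Yakovenko 2023 for a survey). We know of no earlier subquadratic bound. Here we find the correct order in both the dimension and the conditioning, by using the fact that the error is a sum of squares.

Section 2 sets up the noiseless and the noisy problem. Section 3 states the results and comments on them, and Section 4 lists what remains open. All proofs are in the Appendix.

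## 2 Formal Setting

**2.1 Noiseless Data.** An $n\times n$ weight matrix $W$ is trained to reproduce centered patterns with positive definite covariance $C$, using the rule $W^{k+1}=W^k-\eta(W^k-I)C$. Let $e_i$ be orthonormal eigenvectors of $C$, with eigenvalues $\sigma_i$. We always assume $0<\eta\sigma_i<1$, and define the *rates* and the *condition number* of the dynamics by

$$r_i=-\log(1-\eta\sigma_i),\qquad \kappa=\frac{\max_i r_i}{\min_i r_i}\tag{2.1}$$

As $\eta\to0$, $\kappa$ tends to the ordinary condition number of the input covariance.

Let $C'$ be the covariance of the validation sample, written in the basis $e_i$. Since $W^k-I=(W^0-I)(I-\eta C)^k$, the mean squared validation error after $k$ steps is $E^V(k)=S(k)$, where

$$S(t)=\sum_{i,j=1}^nQ_{ij}\,e^{-(r_i+r_j)t}\tag{2.2}$$

and $Q_{ij}=C'_{ij}\,\langle(W^0-I)e_i,(W^0-I)e_j\rangle$. The matrix $Q$ is positive semidefinite. Any function of the form 2.2 with a real positive semidefinite $Q$ will be called a *sum of squares with rates* $r_1,\dots,r_n$. Every such function is a validation error: take $C'=Q$ and $(W^0-I)e_i=e_1$ for all $i$.

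**2.2 Noisy Data.** Now each input is a pattern plus noise, and the target is the clean pattern. Let $\Sigma$ be the covariance of the noisy training inputs, assumed positive definite, and let $\sigma_i$ in equation 2.1 be its eigenvalues. If $W^\infty$ minimizes the training error $E$, then $W^k=W^\infty+(W^0-W^\infty)(I-\eta\Sigma)^k$. The validation residuals are affine functions of the numbers $e^{-r_ik}$. Hence, for any validation sample and any $W^0$,

$$E^V(k)=S(k)-2\sum_{i=1}^n\ell_i\,e^{-r_ik}+\text{const}\tag{2.3}$$

where $S$ is a sum of squares with rates $r_i$ and the $\ell_i$ are real.

We call the data *standard* if both samples have the same signal covariance $C$, and signal and noise are uncorrelated in both. With noise covariances $C_{NN}$ for training and $C'_{NN}$ for validation, we then have $\Sigma=C+C_{NN}$, $W^\infty=C\Sigma^{-1}$, and

$$E^V(W)=E(W)+\operatorname{tr}\,[W(C'_{NN}-C_{NN})W^{\mathsf T}]\tag{2.4}$$

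We call the problem *aligned* if, in addition, $C$, $C_{NN}$, $C'_{NN}$, and $W^0$ are diagonal in one orthonormal basis, with entries $\lambda_i>0$, $\nu_i$, $\nu_i'$, and $\alpha_i^{(0)}$. This is the setting of Baldi and Chauvin.

## 3 Validation Analysis

We regard $k$ as a positive real variable and count strict local minima. Let $M_0(n,\kappa)$ be the largest number of minima of $E^V$ for noiseless data, over all training problems with condition number at most $\kappa$, all validation samples, and all initial weights. Let $M(n,\kappa)$ be the same maximum for noisy data. The symbol $\asymp$ means that the ratio of the two sides lies between two positive absolute constants. Our main result has three parts.

*Let $n\ge2$ and $\kappa>1$.*

1. *For noiseless data,*
$$M_0(n,\kappa)\asymp n\min\left(n,\sqrt\kappa\right)\tag{3.1}$$

2. *For noisy data and $\kappa<2$,*
$$M(n,\kappa)\asymp n\min\left(n,\frac1{\sqrt{2-\kappa}}\right)\tag{3.2}$$
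*and the order is $n^2$ for every $\kappa\ge2$. The lower bounds hold already for standard data with $W^0=0$ and $C'_{NN}-C_{NN}$ positive definite.*

3. *Consider aligned problems with condition number at most $\kappa$ such that $\nu_i'>\nu_i$ and $\alpha_i^{(0)}\le\lambda_i/(\lambda_i+\nu_i')$ for all $i$. The largest possible number of minima is exactly*
$$n+1-\lceil n/L\rceil,\qquad L=\lceil\log_2\kappa\rceil\tag{3.3}$$

Part 3 is elementary. Parts 1 and 2 rest on two statements about sums of squares, in which $D=d/dt$ and $K_1,K_2\ge1$ are absolute constants.

a. *If $S$ is a sum of squares with $n$ rates in $[1,\Lambda]$, if $1\le q\le n$, and if $s_1,\dots,s_q\ge0$, then*
$$H=(s_1-D)\cdots(s_q-D)\,S\tag{3.4}$$
*changes sign at most $K_1n\sqrt\Lambda$ times on the real line.*

b. *For all integers $1\le J\le m$, there is a sum of squares $S$ with at most $K_2m$ rates, all in $[1,K_2J^2]$, such that $S-1$ changes sign at least $mJ$ times on $(0,\infty)$.*

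The two laws have a common origin. Scale time so that the slowest rate is 1. The exponents of $S$ then lie in the band $[2,2\kappa]$. To oscillate very often, $S$ must closely imitate a constant or, with noise, the remaining terms of equation 2.3. Those terms have exponents at most $\kappa$. What matters is the width of the band relative to the gap below it, and this gap is 2 without noise and $2-\kappa$ with noise. Without noise, a condition number of order $n^2$ is needed to produce a number of minima of order $n^2$. With noise, the condition number $2-1/n^2$ is enough.

Positivity is essential in statement a. If $Q$ were merely symmetric, generic rates in an arbitrarily short interval would give $n(n+1)/2$ exponentials with free coefficients, and hence quadratically many sign changes.

The upper bounds use only equations 2.2 and 2.3. They therefore apply to any model that is linear in its parameters, with $n$ the number of distinct positive eigenvalues of the training Hessian. The upper bound in equation 3.1 applies whenever the limit of training fits the validation sample exactly. It also bounds the number of humps of $\|e^{-tX}x\|$, for any real diagonalizable $n\times n$ matrix $X$ with spectrum in $[1,\kappa]$, however far $X$ is from being normal.

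The range $\kappa<2$ occurs at ordinary sample sizes. For $T$ white gaussian inputs with $n/T\to y\in(0,1)$, the extreme sample eigenvalues tend almost surely to $(1\pm\sqrt y)^2$ (Bai and Yin 1993). Their ratio is below 2 when $1/y>17+12\sqrt2\approx34$. For any such $y$, a small enough learning rate, and large $n$, every validation sample and every initialization thus give $O(n)$ minima.

Part 3 corrects a statement of Baldi and Chauvin, who assert that under its hypotheses the minimum is unique for every $\kappa$. Their proof uses an inequality (their equation 4.11) that holds only when all the rates coincide. Their bound of $n$ minima is not affected. That two widely separated rates can give two descents is clear from Heckel and Yilmaz (2020). Equation 3.3 shows that uniqueness is guaranteed exactly for $\kappa\le2$, and that $\lfloor n/2\rfloor+1$ minima become possible immediately above 2.

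Finally, the results remain true if only integer times are observed. Each strict minimum of the sequence $E^V(k)$ forces a separate minimum of the function. Conversely, multiplying all rates by a small factor stretches our examples in time without changing $\kappa$.

## 4 Conclusion

The conditioning of the training problem limits the number of validation minima with no assumption on the validation sample. For noiseless data the limit weakens gradually, like $\sqrt\kappa$. For noisy data it is lost at $\kappa=2$.

These are worst case results, and our constants are far from optimal. The construction behind statement b gives no lower bound on the depth of the minima, so the number of minima of a prescribed depth remains to be found. It would also be useful to know whether the square root law survives with momentum, where the rates can be complex and the basic estimate A.1 below is no longer available.

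## Appendix: Mathematical Proofs

The letter $K$ denotes positive absolute constants that may change from one occurrence to the next. We use Descartes' rule in the following form: a nonzero real exponential sum has no more real zeros than there are sign changes in its coefficients, ordered by exponent (Pólya and Szegő 1976, Part V). We also use the fact that finitely many sign changes, or strict local minima, of an exponential sum persist in any exponential sum that is close enough to it on a suitable compact interval.

**A.1 Parts 1 and 2 from Statements a and b.**

*Upper bounds.* Equation 2.3 has $O(n^2)$ terms, so there are always $O(n^2)$ minima. Scale time so that the rates lie in $[1,\kappa]$. In the noiseless case, apply statement a with $q=1$ and $s_1=0$.

In the noisy case, let $\delta=2-\kappa>0$. By Rolle's theorem, each operator $D+r_i$ removes at most one sign change. So $DE^V$ has at most $n$ more sign changes than

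$$D\prod_i(D+r_i)\,E^V=\pm\,e^{-\kappa t}(\kappa-D)\prod_i(\kappa-r_i-D)\,[e^{\kappa t}S]$$

The function $e^{\kappa t}S$ is a sum of squares with rates in $[\delta/2,\kappa/2]$. After rescaling time, statement a applies with $n+1$ in place of $n$ and $\Lambda=\kappa/\delta$. This gives at most $Kn/\sqrt\delta$ minima.

*Noiseless lower bound.* A combination $p$ of $n$ distinct exponentials can be given $n-1$ prescribed zeros, and then $p^2$ has at least $n-1$ minima. Now put $m=\lfloor n/K_2\rfloor$ and $J=\min(m,\lfloor\sqrt{\kappa/K_2}\rfloor)$. If $J<4$, then $\min(n,\sqrt\kappa)\le K$ and the example $p^2$ suffices. Otherwise statement b gives at least $mJ/2-1$ minima. By Section 2.1, both examples are validation errors.

*Noisy lower bound.* We first find a function $f$ of the form 2.3, with at most $n-1$ rates in $[1,\kappa)$, that has enough minima. Put $m=\lfloor(n-2)/K_2\rfloor$ and $J=\min(m,\lfloor(2K_2\delta)^{-1/2}\rfloor)$. If $J<4$, take $f=(p-1)^2$, where $p$ has $n-1$ terms and equals 1 at $n-1$ positive points. Otherwise $\delta\le1/32$, and with $S$ from statement b we take

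$$f(t)=e^{-(2-2\delta)t}\,[S(\delta t)-1]$$

Its quadratic part has rates in $[1,3/2]$, and its single linear term has rate $2-2\delta<\kappa$. It has at least $mJ/2-1$ minima.

It remains to reproduce these minima in a network. Add unused rates until there are $n-1$ of them, and perturb $Q$ so that it is positive definite. Up to a constant, $f=(y-v)^{\mathsf T}Q(y-v)$ for some vector $v$, where $y_i=e^{-r_it}$. Put $r_n=\kappa$ and $d_i(k)=1-e^{-r_ik}$. For a large $k_0$, consider the linear forms

$$z_i=(e^{r_ik_0}-v_i)\,d_n-e^{r_ik_0}d_i\qquad(i<n)$$

At time $k=k_0+t$ we have $z_i=y_i-v_i-(e^{r_ik_0}-v_i)e^{-\kappa(k_0+t)}$, which tends to $y_i-v_i$ as $k_0\to\infty$. Thus $z^{\mathsf T}Qz=d^{\mathsf T}Gd$ has at least as many minima as $f$. Here $G$ is positive semidefinite, and we may perturb it to be positive definite.

Let $\sigma$ be the vector of eigenvalues corresponding to the rates $r_i$. For small $c>0$ choose standard data with

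$$C=c\,\sigma\sigma^{\mathsf T}/\|\sigma\|,\qquad C_{NN}=\operatorname{diag}(\sigma)-C,\qquad C'_{NN}=C_{NN}+c^{-2}G$$

Finite centered samples with these covariances exist. Starting from $W^0=0$ we get $W^k=c\,\sigma\,d(k)^{\mathsf T}/\|\sigma\|$, so equation 2.4 reads $E^V=E+d^{\mathsf T}Gd$. Since $0\le E\le\operatorname{tr}C=c\|\sigma\|$, all the minima survive for small $c$. A further small perturbation makes $C$ nonsingular, if desired. The lower bound for $\kappa\ge2$ follows from the case $\kappa=2-1/n^2$.

**A.2 Proof of Statement a.** We cut the time axis into infinitely many windows, in each of which $S$ decays by a factor exponential in $n$. A first estimate bounds the number of zeros in any one window. A second shows that, at each scale, all but a bounded number of windows together contain only $O(n)$ zeros.

*Step 1: The basic estimate.* We may assume that $Q$ is positive definite and, rescaling time, that $1\le2r_i\le\Lambda$. Then $H\not\equiv0$, and we shall bound the number of its distinct real zeros. For $z=x+iy$ let

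$$\gamma(z)=Q^{1/2}(e^{-r_1z},\dots,e^{-r_nz})^{\mathsf T},\qquad u(z)=\log\|\gamma(z)\|^2$$

The function $u$ is smooth and subharmonic. We have $|S|\le e^u$, with equality on the real axis. We claim that for every $y$

$$\int_{-\infty}^\infty|u_y(x+iy)|\,dx\le2\pi n\tag{A.1}$$

Let $p=\xi\cdot\gamma$, where $\xi$ is a standard complex gaussian vector. At a given point, $p'$ is the sum of $\beta p$ and a centered gaussian variable independent of $p$, where $\beta=\langle\gamma',\gamma\rangle/\|\gamma\|^2$. Since $1/p$ is integrable,

$$u_y=-2\operatorname{Im}\beta=-2\,\mathbb E\operatorname{Im}(p'/p)=-2\,\mathbb E\,\partial_x\arg p$$

On a horizontal line, for almost every $\theta$, the function $\operatorname{Im}(e^{-i\theta}p)$ is a nonzero real sum of at most $n$ exponentials, so it has at most $n-1$ zeros. Integrating over $\theta\in[0,\pi)$ shows that $\arg p$ has total variation at most $\pi(n-1)$. This proves A.1. (The scalar bound on the argument is classical; see Voorhoeve 1976.)

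For $h>0$ define the vertical average

$$U_h(x)=\frac1h\int_{-h}^h\left(1-\frac{|y|}h\right)u(x+iy)\,dy$$

From $u_{xx}\ge-u_{yy}$ and an integration by parts, $U_h''\ge-h^{-2}\int_{-h}^h|u_y|\,dy$. The limits of $U_h'$ at $\pm\infty$ lie in $[-\Lambda,-1]$. Therefore

$$\int(U_h'')^-\,dx\le\frac{4\pi n}h,\qquad-\Lambda-\frac{4\pi n}h\le U_h'\le-1+\frac{4\pi n}h\tag{A.2}$$

Equation A.1 also gives $\int|u(x+iy)-u(x+iy')|\,dx\le2\pi n|y-y'|$. In particular,

$$\text{every interval of length }h\text{ contains a point where }U_h\le u+2\pi n\tag{A.3}$$

The mean value inequality, on discs of radius $r$ and $h$, yields in the same way

$$u(x+iy)\le\max_{[x-r,\,x+r]}u+4n\,(1+|y|/r)\tag{A.4}$$

$$u(x+iy)\le\max_{[x-h,\,x+h]}U_h+4n\,(2+|y|/h)\tag{A.5}$$

*Step 2: The differential operator.* Let $b>0$ and let $f$ be a positive multiple of $e^{bz}S(z)$. Put $b_i=s_i+b$ and $f_l=\prod_{i\le l}(1-D/b_i)f$ for $0\le l\le q$. Then $f_q$ has the same zeros as $H$.

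Suppose $|f|\le F$ on the disc of radius $r$ about $z$. Expanding the product and using Cauchy's inequalities gives

$$|f_l(z)-f(z)|\le F\sum_{i=1}^n\left(\frac n{br}\right)^i,\qquad|f_l(z)|\le F\left(1+\frac n{br}\right)^n\tag{A.6}$$

In the opposite direction, for real $a$ and $t>0$,

$$f(a)\le\max_{[a,\,a+t]}|f_q|+2^ne^{-bt/2}\max_l|f_l(a+t)|\tag{A.7}$$

To see this, run independent exponential waiting times of rates $b_1,\dots,b_q$ one after another, with total duration $\tau$. Let $\pi_l(t)$ be the probability that exactly $l$ of them have elapsed at time $t$. For $l<q$ we have $\pi_l'=b_l\pi_{l-1}-b_{l+1}\pi_l$, the first term being absent for $l=0$, and $f_l'=b_{l+1}(f_l-f_{l+1})$. So the derivative of $\sum_{l<q}\pi_l(t)f_l(a+t)$ telescopes to $-b_q\pi_{q-1}(t)f_q(a+t)$. Now $b_q\pi_{q-1}$ is the density of $\tau$, and

$$\sum_{l<q}\pi_l(t)=\Pr(\tau>t)\le e^{-bt/2}\,\mathbb E\,e^{b\tau/2}\le2^ne^{-bt/2}$$

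Integration from 0 to $t$ gives A.7.

*Step 3: Windows.* Fix $A=10^5$. For each integer $j$, let $x_j$ be the largest real solution of $u(x)=-Anj$. The *windows* $[x_j,x_{j+1})$ partition the real line, and $u\le-Anj$ on $[x_j,\infty)$. Put $w_j=x_{j+2}-x_j$. The *scale* of window $j$ is the integer power of two, $h$, such that $4h<w_j\le8h$.

For a window of scale $h$, there are points $\alpha_j,\beta_j\in[x_j-h,x_j+9h]$ with

$$U_h'(\alpha_j)\ge-\frac{2An}h,\qquad U_h'(\beta_j)\le-\frac{An}{10h}\tag{A.8}$$

Indeed, for $i=j$ and $i=j+2$, A.3 gives a point $p_i\in[x_i,x_i+h]$ with $U_h(p_i)\le-Ani+2\pi n$. Likewise, A.5 gives a point $q_i$ within $h$ of $x_i$ with $U_h(q_i)\ge-Ani-8n$. Apply the mean value theorem on $[p_j,q_{j+2}]$, whose length is at least $2h$, and on $[q_j,p_{j+2}]$, whose length is at most $10h$.

Comparing A.8 with A.2, every scale that occurs satisfies

$$n/\Lambda\le h\le3An\tag{A.9}$$

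*Step 4: A single window.* We show that

$$H\text{ has at most }K\sqrt{n\Lambda w_j}\text{ zeros in }[x_j,x_{j+1})\tag{A.10}$$

The method is Jensen's formula in a specially chosen domain. It is in the spirit of the square root bounds for polynomials with bounded coefficients of Borwein *et al.* (1999).

Translate and normalize so that $x_j=0$ and $u(0)=0$, and write $w=w_j$. Use Step 2 with $b=n/w$ and $f=e^{bz}S$. By A.4, $|f|\le e^{(11-2A)n}$ on the disc $|z-2w|\le w/2$. Hence $|f_l(2w)|\le3^ne^{(11-2A)n}$ by A.6. Since $f(x_{j+1})\ge e^{-An}$, A.7 provides a point

$$z_0\in[x_{j+1},2w]\quad\text{with}\quad|f_q(z_0)|\ge\tfrac12e^{-An}\tag{A.11}$$

We need two upper bounds. First, $u\le0$ on $[0,\infty)$. So A.4, followed by A.6 with radius $x/2$, gives

$$\log|f_q(z)|\le Kn\frac{|z|}x+n\log\left(1+\frac{2w}x\right)\qquad(x>0,\ |z|\le18w)\tag{A.12}$$

Second, let $\rho>0$. By A.3, $U_\rho\le2\pi n$ somewhere in $[2\rho,3\rho]$. By A.2, it follows that $U_\rho\le K(n+\Lambda\rho)$ on $[-2\rho,2\rho]$. By A.5, $u\le K(n+\Lambda\rho)$ for $|z|\le\rho$. Put $d=\sqrt{nw/\Lambda}$, which is at most $w$ by A.9. Taking $\rho=10d$, and radius $d$ in A.6, we get

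$$\log|f_q(z)|\le K(n+\Lambda d)+n\log(1+w/d)\qquad(|z|\le9d)\tag{A.13}$$

Let $\Omega$ be the disc with diameter $[d,d+8w]$, and define on it

$$\phi(\zeta)=\zeta-\frac{4d^2}\zeta-\frac{\zeta^{3/2}}{32\sqrt w},\qquad g=f_q\circ\phi$$

We claim that

$$\int_{\partial\Omega}\log^+|g|\,|d\zeta|\le Knw\tag{A.14}$$

The arc where $|\zeta|\le4d$ has length at most $Kd$, and $|\phi|\le9d$ on it. By A.13 and $\Lambda d^2=nw$, it contributes at most $Knw$.

On the rest of the circle, write $\zeta=re^{i\theta}$ with $|\theta|<\pi/2$, and put $\epsilon=\sqrt{r/w}/32\le1/8$. Then $|\phi|\le2r\le18w$ and

$$\operatorname{Re}\phi\ge r\left(\tfrac34\cos\theta-\epsilon\cos\tfrac{3\theta}2\right)\ge\frac{r\epsilon}3$$

For the last inequality, either $\cos\theta\ge1/4$ and the bracket is at least $1/16$, or $\cos\theta<1/4$ and $\cos(3\theta/2)<-1/3$. So A.12 gives $\log|g|\le Kn\sqrt{w/r}$. Since $r\ge|\zeta-d|$, the integral of this bound along the circle is at most $Knw$. This proves A.14.

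The map $\phi$ is increasing on $[2d,4w]$, with $\phi(2d)<0$ and $\phi(4w)>2w$. Hence $z_0=\phi(d+t_0)$ with $d\le t_0\le4w$. Each of the $Z$ zeros of $H$ in the window gives a zero $d+t$ of $g$ with $d\le t<t_0$. The Green function of $\Omega$ between $d+t$ and $d+t_0$ is

$$\log\frac{t_0+t\,(1-t_0/4w)}{t_0-t}\ge\frac t{t_0}\ge\frac d{t_0}$$

The Poisson kernel at $d+t_0$ is at most $1/(\pi t_0)$. The Poisson–Jensen formula, with A.11 and A.14, now gives

$$Z\,d/t_0\le Knw/t_0+An+\log2$$

Thus $Z\le Knw/d$, which is A.10.

*Step 5: All the windows of one scale.* Fix a scale $h$ and write $U=U_h$. Only finitely many windows of this scale contain a zero of $H$. If there are any, let $j_0$ and $j_1$ be the first and the last, and put $\alpha=\alpha_{j_0}$ and $\beta=\beta_{j_1}$. If $\alpha<\beta$, then A.2 and A.8 give

$$U'\le-9000\,n/h\ \text{ on }[\alpha,\beta],\qquad\int_\alpha^\beta|U''|\le Kn/h\tag{A.15}$$

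Cover $[x_{j_0},x_{j_1+1}]$ by consecutive blocks $I$ of length $h$ and center $x_I$. Put $I^*=[x_I-12h,x_I+12h]$ and

$$\epsilon_I=\frac1h\int_{-12h}^{12h}\int_{I^*}|u_y|\,dx\,dy+h\int_{I^*}|U''|\,dx$$

All but $K$ of the blocks satisfy $I^*\subset[\alpha,\beta]$. (If $\alpha\ge\beta$, there are at most $K$ blocks altogether.) By A.1 and A.15, the sum of $\epsilon_I$ over the blocks with $I^*\subset[\alpha,\beta]$ is at most $Kn$.

Call $I$ *regular* if $I^*\subset[\alpha,\beta]$ and $\epsilon_I\le n$. At most $K$ blocks are not regular. Each block meets at most three windows of scale $h$, because $w_j>4h$. By A.10, the windows of scale $h$ that meet an irregular block contain at most $K\sqrt{n\Lambda h}$ zeros in all.

We now show that a regular block contains at most $K\epsilon_I$ zeros. Let $\ell$ be the tangent line of $U$ at $x_I$, with slope $-b$. Then $b\ge9000\,n/h$, and $|U-\ell|\le12\epsilon_I$ on $I^*$. Hence

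$$\int_{I^*}|u(x+iy)-\ell(x)|\,dx\le h\epsilon\qquad(|y|\le12h)$$

where $\epsilon=300\epsilon_I$. Put $f(z)=e^{-\ell(z)}S(z)$. The mean value inequality on discs of radius $h$ gives $|f|\le e^\epsilon$ for $|z-x_I|\le11h$. The case $y=0$ gives a point $a\in I$ with $f(a)\ge e^{-\epsilon}$. By A.6, $|f_l-f|\le e^\epsilon/10$ for $|z-x_I|\le10h$.

If $\epsilon\le1/2$, we use Cauchy's bound $|f'|\le e^\epsilon/(10h)$ on $I$. It shows that $f_q\ge e^{-\epsilon}-e^\epsilon/5>0$ on $I$, so the block contains no zero.

If $\epsilon>1/2$, we use A.7 with $t=h$. Since $\epsilon\le300n$, its last term is at most $2^{n+1}e^{\epsilon-4500n}\le e^{-\epsilon}/2$. So $|f_q(z_0)|\ge e^{-\epsilon}/2$ for some $z_0\in[a,a+h]$. The block lies within $2h$ of $z_0$, and $|f_q|\le2e^\epsilon$ within $4h$ of $z_0$. By Jensen's formula, the block contains at most $\log_2(4e^{2\epsilon})\le7\epsilon$ zeros.

The windows of scale $h$ therefore contain at most $K(n+\sqrt{n\Lambda h})$ zeros. By A.9 this is at most $K\sqrt{n\Lambda h}$. Summing over the powers of two $h\le3An$ gives $Kn\sqrt\Lambda$, and statement a is proved.

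**A.3 Proof of Statement b.** Let $N=mJ$ and $\theta=e^{-6}/8$. Let $\epsilon<\theta^2/4$ be a small positive absolute constant, chosen at the end. The constants $K$ below do not depend on it. We use the *slow* rates $\mu_i$ and the *fast* rates $(\theta j)^2$, where

$$\mu_i=\epsilon\left(1+\frac i{2m}\right)\quad(1\le i\le6m),\qquad1\le j\le\lceil4J/\theta\rceil$$

There are at most $Km$ of them, all in $[\epsilon,25J^2]$. A change of time unit brings them into $[1,K_2J^2]$.

Consider the convex cone formed by the Taylor polynomials of degree $N$, at $t=0$, of the sums of squares with these rates. It suffices to show that the constant 1 is an interior point of this cone. In that case the cone contains a simplex around 1. So every polynomial near 1 is the Taylor polynomial of a sum of squares, with $Q$ in a fixed bounded set. Apply this to $1+c\prod_{l=1}^N(t-l\tau)$, with $c>0$ small and fixed, to obtain $S_\tau$. As $\tau\to0^+$, the function $\tau^{-N}[S_\tau(\tau t)-1]$ tends to $c\prod_l(t-l)$ uniformly on compact sets. This gives $N$ sign changes at positive times.

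Suppose that 1 is not interior. Then some nonzero linear functional $\mathcal L$ of the Taylor polynomial is nonnegative on the cone and has $\mathcal L(1)\le0$. Thus $P(\mu)=\mathcal L(e^{-\mu t})$ is a nonzero real polynomial of degree at most $N$, with $P(0)\le0$. For real combinations $p_1,p_2$ of our exponentials, the Cauchy–Schwarz inequality reads

$$\mathcal L(p_1p_2)^2\le\mathcal L(p_1^2)\,\mathcal L(p_2^2)\tag{A.16}$$

We use it twice, to carry the inequality $P(0)\le0$ to the place where $P$ is largest.

*Step 1: Normalization.* Put $\omega(\mu)=(1+\mu)^m(1+\mu/J^2)^{2N}$. Normalize $\mathcal L$ so that the maximum of $|P|/\omega$ on $[0,\infty)$ is 1, attained at $\mu=\xi^2$ with $\xi\ge0$.

For $x\ge1$, Chebyshev's bound on the growth of a polynomial outside an interval gives $|P(xJ^2)|\le(4x)^N\omega(J^2)$. Hence $|P|/\omega\le[16x/(1+x)^2]^N$ at $xJ^2$. This is less than 1 for $x\ge16$, so $\xi\le4J$.

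Next apply the maximum principle in the upper half plane to $P(\zeta^2)(1-i\zeta)^{-2m}(1-i\zeta/J)^{-4N}$, and use conjugation for the lower half plane. We obtain, for real $s$ and complex $\zeta$,

$$|P(\zeta^2)|\le\omega(s^2)\,e^{6m|\zeta-s|}\tag{A.17}$$

For real $\zeta$, the right side also bounds $\omega(\zeta^2)$. Taking $s=0$ shows that $|P(\mu)|\le e^{9m}$ for complex $|\mu|\le2$.

*Step 2: The slow rates.* Let $g_i$ be the Lagrange weights that extrapolate from the $6m$ points $\mu_i$ to 0. If $\psi$ is analytic on the closed unit disc, Hermite's remainder formula gives

$$\Big|\sum_ig_i\psi(\mu_i)-\psi(0)\Big|\le\beta\max_{|\mu|=1}|\psi|,\qquad\beta=(8\epsilon)^{6m}$$

Put $p=\sum_ig_ie^{-\mu_it}$. Then $|\mathcal L(pe^{-\mu t})-P(\mu)|\le\beta e^{9m}$ for $|\mu|\le1$. Extrapolating once more, now in $\mu$, gives $\mathcal L(p^2)\le P(0)+3\beta e^{9m}\le3\beta e^{9m}$. By A.16 with $p_1=p$ and $p_2=e^{-\mu t}$, every slow rate $\mu$ satisfies

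$$|P(\mu)|\le(\beta+\sqrt{3\beta})\,e^{9m}\le(K\epsilon^3)^m\tag{A.18}$$

*Step 3: The fast rates.* Choose a fast rate $\lambda$ with $|\sqrt\lambda-\xi|\le\theta$. For $1\le i\le m$, both $\mu_{2i}$ and $2\mu_{2i}=\mu_{2m+4i}$ are slow rates. By A.16, $P(\lambda+\mu_{2i})^2\le P(2\mu_{2i})P(2\lambda)$. Moreover,

$$P(2\lambda)\le\omega(2\lambda)\le\frac{2^m\omega(\lambda)^2}{(1+\lambda)^m},\qquad\omega(\lambda)\le e^m\omega(\xi^2)$$

With A.18, this gives

$$|P(\lambda+\mu_{2i})|\le\left(\frac{K\epsilon^{3/2}}{\sqrt{1+\lambda}}\right)^m\omega(\xi^2)\tag{A.19}$$

Now interpolate $P(\zeta^2)$ at the $m$ nodes $\zeta_i=\sqrt{\lambda+\mu_{2i}}$, and evaluate at $\xi$. The nodes lie within $2\theta$ of $\xi$, and consecutive nodes are at least $\Delta=\epsilon/(2m\sqrt{1+\lambda})$ apart. The absolute values of the Lagrange weights therefore add up to at most

$$\frac{(4\theta/\Delta)^{m-1}}{(m-1)!}\le\left(\frac{e\sqrt{1+\lambda}}\epsilon\right)^m$$

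By Hermite's formula on the circle $|\zeta-\xi|=1$ and by A.17, the remainder is at most $(4\theta e^6)^m\omega(\xi^2)=2^{-m}\omega(\xi^2)$. Since $|P(\xi^2)|=\omega(\xi^2)$, we arrive at

$$1\le(K\sqrt\epsilon)^m+2^{-m}$$

This is false once $K\sqrt\epsilon<1/2$, and statement b is proved.

**A.4 Proof of Part 3.** We refine the sign count of Baldi and Chauvin. Put $\sigma_i=\lambda_i+\nu_i$, $\beta_i=\lambda_i/\sigma_i$, and $b_i=1-\alpha_i^{(0)}/\beta_i>0$. The $i$th weight is $\alpha_i=\beta_i(1-b_ie^{-r_ik})$, and it contributes $\lambda_i(1-\alpha_i)^2+\nu_i'\alpha_i^2$ to the error. Up to a constant,

$$E^V=\sum_i\left(p_ie^{-2r_ik}-2q_ie^{-r_ik}\right)$$

with $p_i=\beta_i^2b_i^2(\lambda_i+\nu_i')>0$ and $q_i=\beta_i^2b_i(\nu_i'-\nu_i)>0$.

The derivative has a positive term at each exponent $r_i$ and a negative term at each $2r_i$. List these $2n$ terms by increasing exponent, with positive terms first in case of a tie. Merging tied terms cannot add sign changes. Draw an arrow $i\to j$ whenever the term at $2r_i$ is immediately followed by the term at $r_j$. The list begins with a plus and ends with a minus. So if there are $a$ arrows, there are $2a+1$ sign changes, and at most $a+1$ minima.

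An arrow $i\to j$ implies $r_j>2r_i$. The arrows thus split the indices into disjoint chains, each with at most $L$ members. There are at least $\lceil n/L\rceil$ chains, and so $a\le n-\lceil n/L\rceil$.

For equality, use $\lceil n/L\rceil$ geometric progressions of rates, with at most $L$ members each and $n$ members in all. Take their first terms distinct and close to 1, and then take their common ratio above 2 and sufficiently close to 2. Since $2^{L-1}<\kappa$, the condition number is at most $\kappa$. The $2n$ exponents are distinct, and $a=n-\lceil n/L\rceil$.

Give the term of the derivative with exponent $s$ a coefficient of modulus $e^{-Rs^2}$. For large $R$, this term dominates all the others at $k=-2Rs$. All $2a+1$ sign changes then occur, the first from minus to plus, and they produce $a+1$ minima. Replacing $k$ by $k-k_0$, with $k_0$ large, moves the minima to positive times and makes $p_i>q_i$.

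Finally, for $W^0=0$ we have $p_i-q_i=\beta_i^2\sigma_i$ and $q_i=\beta_i^2(\nu_i'-\nu_i)$. After multiplying all the $p_i$ and $q_i$ by a small common factor, these equations can be solved with $0<\beta_i<1$ and $\nu_i'>\nu_i$. The bound 3.3 is therefore attained.
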